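# A Short Proof of Identifiability for Shared Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Shared Independent Component Analysis (ShICA), in which several views are linear mixtures of the same independent components, each view having its own Gaussian noise. Richard, Ablin, Thirion, Gramfort and Hyvärinen proved that this model is identifiable from three or more views when its Gaussian components have distinct noise profiles. Their proof rests on the Darmois–Skitovich theorem. We give a short, self-contained proof of the full statement. Passing from one representation of the data to another and back yields an equation for the characteristic functions of the components. The triangle inequality then shows that any component mixed along the way is Gaussian. The argument needs no characterization theorem, density, logarithm or differential equation. It also shows that the covariances and finitely many one-dimensional laws suffice to tell two models apart. Finally, we shorten the proof that Multiset CCA recovers the unmixing matrices.

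## 1 Introduction

When several subjects are recorded under the same stimulus, one would like to extract the response they have in common. A model of this response can be interpreted only if the distribution of the data determines its parameters. Richard et al. [1] established this property for ShICA, and their theorem has since been used in multi-view causal discovery [2].

The difficult part of the theorem is to show that non-Gaussian components cannot be mixed. In [1], this is imported from the theory of independent component analysis (ICA) [3], where it follows from the Darmois–Skitovich theorem. Two further lemmas then isolate a Gaussian block and identify it. The simplest substitute we know for the imported result smooths the components, differentiates their log-density twice, solves a differential equation and removes the smoothing [4, 5, 6].

In this work we replace this part by one inequality. Near the origin, a standardized characteristic function is within $\varepsilon t^2$ of the Gaussian one. For mixed components, we show that such a bound on an interval implies the same bound on an interval longer by a fixed factor. It therefore holds everywhere, for every $\varepsilon$. The idea of rescaling comes from the characterizations of the Gaussian law by Pólya [7] and Kac [8].

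Section 2 states the model and the identifiability theorem, and Section 3 states the companion result on Multiset CCA. Section 4 compares the argument with earlier ones. Complete proofs are in Appendix A.

## 2 Shared ICA: identifiability by rescaling

**Notation.** Vectors are in bold. The $j$-th diagonal entry of $\Sigma_i$ is written $\Sigma_{ij}$, and $\overset{d}{=}$ is equality in distribution. A sign and permutation matrix has exactly one non-zero entry in each row and column, equal to $\pm1$. We set $\gamma(t)=e^{-t^2/2}$.

**Model Definition.** Following [1], the $m\ge3$ views are

$$
\mathbf x_i=A_i(\mathbf s+\mathbf n_i),\qquad i=1,\dots,m,
$$

with $A_i\in\mathbb R^{p\times p}$ invertible. The components $s_1,\dots,s_p$ are independent and centered, with $\mathbb E[\mathbf s\mathbf s^\top]=I_p$. Their laws are otherwise arbitrary, and centering is only a convenience (see the remark in Appendix A.1).

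The noises $\mathbf n_i\sim\mathcal N(0,\Sigma_i)$ are independent of each other and of $\mathbf s$. Each $\Sigma_i$ is diagonal, and we allow zero variances. The second moments are thus

$$
C_{ih}=\mathbb E[\mathbf x_i\mathbf x_h^\top]=A_i(I_p+\delta_{ih}\Sigma_i)A_h^\top. \tag{1}
$$

Let $\mathcal G$ be the set of indices $j$ for which $s_j$ is Gaussian.

**Identifiability.** We compare the parameters $\Theta=(A_i,\Sigma_i)_{i\le m}$ with the parameters $\Theta'=(A_i',\Sigma_i')_{i\le m}$ of a second ShICA model $\mathbf x_i'=A_i'(\mathbf s'+\mathbf n_i')$. The law of $\mathbf s'$ may differ from that of $\mathbf s$. The following condition is imposed on the first model only.

**Assumption 1** (Noise diversity). *For any distinct $j,l\in\mathcal G$, some view $i$ has $\Sigma_{ij}\neq\Sigma_{il}$.*

**Theorem 1** (Identifiability; [1, Theorem 1]). *Suppose that Assumption 1 holds and that $(\mathbf x_1,\dots,\mathbf x_m)\overset d=(\mathbf x_1',\dots,\mathbf x_m')$. Then a single sign and permutation matrix $P$ satisfies $A_i'=A_iP$ and $\Sigma_i'=P^\top\Sigma_iP$ for every $i$.*

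Appendix A.1 gives the proof in three steps. The covariances show that the two models differ by an orthogonal matrix $P$. Rescaling shows that the components mixed by $P$ are Gaussian. Two components mixed together also have the same noise variances, which Assumption 1 forbids.

The proof uses very little of the joint distribution, so it gives a stronger statement.

**Proposition 1** (Finitely many projections suffice). *Suppose that Assumption 1 holds, that the two models have the same matrices $C_{ih}$, and that $\mathbf w^\top\mathbf x_1\overset d=\mathbf w^\top\mathbf x_1'$ for each of the $2p$ rows $\mathbf w^\top$ of $A_1^{-1}$ and $(A_1')^{-1}$. Then the conclusion of Theorem 1 holds.*

This is proved in Appendix A.2.

## 3 Recovery of the unmixing matrices with Multiset CCA

The other theorem of [1] concerns estimation from second moments. Let $\mathcal C$ be the block matrix $(C_{ih})_{i,h\le m}$ and $\mathcal D$ its block diagonal part. Multiset CCA solves

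$$
\mathcal C\mathbf u=\lambda\mathcal D\mathbf u. \tag{2}
$$

Take eigenvectors $\mathbf u^1,\dots,\mathbf u^p$ for the $p$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let $W_i^\top$ be the $i$-th $p\times p$ block of $[\mathbf u^1,\dots,\mathbf u^p]$.

**Assumption 2** (Distinct eigenvalues). $\lambda_1>\dots>\lambda_p$.

**Theorem 2** ([1, Section 3.1]). *Under Assumption 2, $W_i=\Pi\,\Gamma_iA_i^{-1}$ for every $i$, where $\Pi$ is a permutation matrix and the $\Gamma_i$ are invertible diagonal matrices.*

The proof in Appendix A.3 splits (2) by component, as in [1]. It then counts signs instead of studying a characteristic polynomial.

## 4 Related Work

**Shared ICA.** The reduction to one orthogonal matrix, which opens our proof, is due to Richard et al. [1]. They continue with [3, Theorem 10] and a block decomposition of that matrix. They then build a linear combination of the $\Sigma_i$ with distinct entries on the Gaussian block, using the fact that finitely many hyperplanes cannot cover $\mathbb R^m$. None of these three ingredients is needed here.

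**The Darmois–Skitovich theorem.** The classical proof takes finite differences of logarithms of characteristic functions and concludes with Marcinkiewicz's theorem, a result from complex analysis. Forré [9] gives a complete recent treatment. Courtade [10] proves a more general structure theorem for measures that factor along several subspaces. These results cover infinite variances, which the ShICA model excludes.

**Hessian proofs.** Theis [4] avoids the Darmois–Skitovich theorem by using that independence makes the Hessian of the log-density, or of the log-characteristic function, diagonal. Hyvärinen, Khemakhem and Monti [5, Section 3.2] give a concise version for twice continuously differentiable log-densities. Buchholz, Besserve and Schölkopf [6, Appendix D] reach general laws by Gaussian smoothing.

In ShICA, non-degenerate noise could supply the smoothing. One would still have to show that the density is positive and smooth, transform its logarithmic Hessian, separate variables, integrate, and cancel the noise by Fourier transform. Our argument keeps only the cancellation and replaces the rest by inequality (6). It works with functions of one variable, which is why it also yields Proposition 1.

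**Distances to the Gaussian.** Jha, Besserve and Buchholz [11] and Laplante, Ambroise and Humbert [12] identify independent components by showing that mixing strictly decreases a Wasserstein measure of non-Gaussianity. The inequality goes back to Johnson and Samworth [13], and its strictness requires an analysis of optimal couplings. We need no strictness, because the gain in (6) is in the range of $t$ and not in the constant.

**Rescaling arguments.** Pólya [7] characterized the Gaussian as the finite-variance law reproduced by normalized sums of independent copies. For a rotation by $45^\circ$, our equation (5) is the doubling equation familiar from the Kac–Bernstein theorem [8]. Comparing characteristic functions relative to $t^2$ is the idea behind the Fourier metrics of Gabetta, Toscani and Wennberg [14]. The product estimate is the one used in the textbook proof of the central limit theorem [15].

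Our contribution is to observe that, for any orthogonal matrix, the mixed components satisfy a closed system of such equations, and that this settles Theorem 1 directly. We are not aware of an earlier proof of the theorem along these lines.

**Limitations.** The argument uses finite variances and invertible mixing matrices, both of which are part of the ShICA model. It does not reprove the Darmois–Skitovich theorem in general.

## 5 Conclusion

Identifiability of ShICA follows from the covariances, the second-order expansion of a characteristic function and the triangle inequality. Since the central step is an explicit estimate, a natural next question is whether it gives useful stability bounds when the two models agree only approximately.

## A Proofs

### A.1 Proof of Theorem 1

Characteristic functions determine laws, have modulus at most $1$, and multiply over independent sums. We use two more elementary facts [15, Chapter 3].

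- **(a)** A centered variable of variance $1$ has characteristic function $1-t^2/2+o(t^2)=\gamma(t)+o(t^2)$ as $t\to0$.
- **(b)** If $|a_\nu|,|b_\nu|\le1$, then $|\prod_\nu a_\nu-\prod_\nu b_\nu|\le\sum_\nu|a_\nu-b_\nu|$. To see this, replace one factor at a time.

**Step 1: the models differ by an orthogonal matrix.** Put $P_i=A_i^{-1}A_i'$. By (1), $P_iP_h^\top=I_p$ for $i\ne h$. Given two views $i,i'$, a third view $h$ gives $P_i=P_h^{-\top}=P_{i'}$. So the $P_i$ all equal one matrix $P$, which is orthogonal. Taking $h=i$ in (1), we obtain

$$
A_i'=A_iP,\qquad \Sigma_iP=P\Sigma_i'. \tag{3}
$$

Now $\mathbf s+\mathbf n_1\overset d=P\mathbf s'+P\mathbf n_1'$. By (3), the Gaussian vectors $\mathbf n_1$ and $P\mathbf n_1'$ have the same characteristic function. It never vanishes, so we may cancel it. Hence $\mathbf s\overset d=P\mathbf s'$ and $\mathbf s'\overset d=P^\top\mathbf s$.

The rows and columns of $P$ are unit vectors, so an entry $\pm1$ is the only non-zero entry of its row and of its column. Let $J$ be the set of rows with no entry $\pm1$. It remains to show that $J$ is empty.

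Suppose it is not, and let $\rho\in(0,1)$ be the largest $|P_{jk}|$ with $j\in J$. A row outside $J$ shares no non-zero position with any other row, so

$$
j\in J\ \text{ and }\ P_{jk}P_{lk}\neq0\quad\Longrightarrow\quad l\in J. \tag{4}
$$

**Step 2: the components in $J$ are Gaussian.** Let $\varphi_j$ and $\varphi_k'$ be the characteristic functions of $s_j$ and $s_k'$. Since $s_j\overset d=\sum_kP_{jk}s_k'$ and $s_k'\overset d=\sum_lP_{lk}s_l$,

$$
\varphi_j(t)=\prod_k\varphi_k'(P_{jk}t)=\prod_{k,l}\varphi_l(P_{jk}P_{lk}t). \tag{5}
$$

Also $\gamma(t)=\prod_{k,l}\gamma(P_{jk}P_{lk}t)$, because $\sum_{k,l}P_{jk}^2P_{lk}^2=1$.

Fix $\varepsilon>0$. By (a), there is $r>0$ such that

$$
|\varphi_j(t)-\gamma(t)|\le\varepsilon t^2\qquad\text{for all } j\in J \text{ and } |t|\le r. \tag{$*$}
$$

Let $j\in J$ and $|t|\le r/\rho$. Whenever $P_{jk}P_{lk}\ne0$, we have $l\in J$ by (4), and $|P_{jk}P_{lk}t|\le r$. The remaining factors equal $1$ in both products. So (b) and $(*)$ give

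$$
|\varphi_j(t)-\gamma(t)|\le\sum_{k,l}\big|(\varphi_l-\gamma)(P_{jk}P_{lk}t)\big|\le\varepsilon t^2\sum_{k,l}P_{jk}^2P_{lk}^2=\varepsilon t^2. \tag{6}
$$

Thus $(*)$ holds with $r/\rho$ in place of $r$. By iteration it holds for all real $t$. As $\varepsilon$ was arbitrary, $\varphi_j=\gamma$ for every $j\in J$, and so $J\subseteq\mathcal G$.

**Step 3: noise diversity is violated.** Take $j\in J$ and $k$ with $P_{jk}\ne0$. Since $|P_{jk}|<1$, column $k$ has another non-zero entry $P_{lk}$, with $l\neq j$. By (4) and Step 2, both $j$ and $l$ lie in $\mathcal G$. The entries $(j,k)$ and $(l,k)$ of $\Sigma_iP=P\Sigma_i'$ give

$$
\Sigma_{ij}=\Sigma_{ik}'=\Sigma_{il}\qquad\text{for every } i,
$$

contrary to Assumption 1. Hence $J$ is empty, $P$ is a sign and permutation matrix, and (3) is the desired conclusion. ∎

**Remark** (Centering). The normalization written in [1] is $\mathbb E[\mathbf s\mathbf s^\top]=I_p$. The proof holds under this condition alone, imposed on both models. Centering was used only to apply (a) to the components in $J$, and these are automatically centered.

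Indeed, independence gives $\mathbb E[s_j]\mathbb E[s_l]=0$ for $j\ne l$. So $\mathbb E[\mathbf s]$ has at most one non-zero entry, and the same holds for $\mathbb E[\mathbf s']$. If $\mathbb E[s_j]\neq0$, the relation $\mathbb E[\mathbf s]=P\,\mathbb E[\mathbf s']$ then forces a column of $P$ to be the $j$-th basis vector up to sign. Hence $j\notin J$.

### A.2 Proof of Proposition 1

The orthogonality of $P$ and the relations (3) were obtained from second moments alone. The hypothesis on projections then reads

$$
(\mathbf s+\mathbf n_1)_j\overset d=(P\mathbf s'+P\mathbf n_1')_j,\qquad (P^\top\mathbf s+P^\top\mathbf n_1)_k\overset d=(\mathbf s'+\mathbf n_1')_k
$$

for all $j$ and $k$. In each identity the two centered Gaussian noises have the same variance, by (3). Cancelling their characteristic functions gives $s_j\overset d=(P\mathbf s')_j$ and $s_k'\overset d=(P^\top\mathbf s)_k$. These are the only equalities in distribution needed in the rest of Appendix A.1. ∎

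### A.3 Proof of Theorem 2

Split $\mathbf u$ into blocks $\mathbf u_i\in\mathbb R^p$ and put $\mathbf z_i=A_i^\top\mathbf u_i$. By (1), problem (2) becomes

$$
\sum_{h\ne i}\mathbf z_h=(\lambda-1)(I_p+\Sigma_i)\mathbf z_i,\qquad i=1,\dots,m.
$$

This is a direct sum of $p$ problems, one for each component $j$. Writing $\mathbf v=(z_{1j},\dots,z_{mj})^\top$ and $\mathbf 1$ for the all-ones vector, the $j$-th problem is

$$
(\mathbf 1\mathbf 1^\top-I_m)\mathbf v=(\lambda-1)D_j\mathbf v,\qquad D_j=\operatorname{diag}(1+\Sigma_{1j},\dots,1+\Sigma_{mj}). \tag{7}
$$

The values of $\lambda-1$ are the eigenvalues of $D_j^{-1/2}(\mathbf 1\mathbf 1^\top-I_m)D_j^{-1/2}$. By Sylvester's law of inertia, they have the same signs as the eigenvalues $m-1,-1,\dots,-1$ of $\mathbf 1\mathbf 1^\top-I_m$. Each problem (7) therefore has one eigenvalue $\lambda>1$ and $m-1$ eigenvalues $\lambda<1$. So $\lambda_1,\dots,\lambda_p$ come one from each problem, say $\lambda_k$ from problem $\pi(k)$, where $\pi$ is a permutation.

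By Assumption 2, $\lambda_k$ is an eigenvalue of no other problem. Hence $A_i^\top\mathbf u_i^k=v_i\mathbf e_{\pi(k)}$, where $\mathbf e_j$ is the $j$-th basis vector and $\mathbf v\neq0$ solves (7) with $j=\pi(k)$ and $\lambda=\lambda_k$. Row $i$ of (7) says that $\sum_hv_h=\big(1+(\lambda_k-1)(1+\Sigma_{ij})\big)v_i$. The factor is positive, so if one $v_i$ vanished, all would. Thus every $v_i$ is non-zero.

Define $\Pi$ by $\Pi^\top\mathbf e_k=\mathbf e_{\pi(k)}$. We have shown that $A_i^\top W_i^\top=\Gamma_i\Pi^\top$ with $\Gamma_i$ diagonal and invertible, that is, $W_i=\Pi\,\Gamma_iA_i^{-1}$. ∎
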